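# An Oracle Property at the Fisher Information Bound for High Dimensional Multivariate Outcomes with Strongly Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle theorems for sparse multivariate regression usually take generalized least squares (GLS) on the true model as the standard of efficiency. We attain the Cramér–Rao bound of an oracle that also knows the joint error density. We assume that this density is strongly log-concave, with a bounded log-Hessian, and is Markov with respect to an unknown graph of degree less than $d$. Under restricted eigenvalue, leverage and signal strength conditions, the numbers of outcomes, covariates and nonzero coefficients may all exceed the sample size $n$. For bounded or slowly growing $d$, a two-stage estimator selects the true model and attains the bound for every linear combination of the slopes. For individual slopes, when the leverage condition holds at a polynomial rate, the bound is attainable if $d=n^{o(1)}$. No estimator attains it uniformly if $d\ge n^c$ for a fixed $c>0$. The second stage uses a combinatorial search.

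**Key words and phrases:** Adaptive estimation, efficiency, graphical model, model selection, multiple outcomes, oracle estimator.

## 1. Introduction

Expression and metabolite studies record many dependent measurements on each subject, and each measurement is typically related to few covariates. Dependence among the errors can be used to estimate these effects more precisely. For normal errors the precision matrix carries all of the available information. For skewed or nonlinearly dependent errors it does not.

Sofer, Dicker, and Lin (2014) studied $m$ outcomes and $p$ coefficients. Their Theorems 1 and 2 show that a penalized estimator selects the true model and, with the true or an estimated precision matrix, has the limiting covariance of oracle GLS. The result with an estimated matrix requires $pm/n\to0$. For $p>n$ they assume normal errors and $m<n$, and give no limiting distribution.

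Wang (2015) and Perrot-Dockès et al. (2017) obtained further selection results in growing dimension. Tan, Chiong, and Moon (2018) showed that weights from the graphical lasso match GLS when $m$ is small relative to $n$. Ham, Price, and Rothman (2024) proved an oracle property for equicorrelated errors in fixed dimension. Zhou and Zhang (2026) matched GLS with a learned, covariate-dependent covariance, for a fixed number of outcomes and $o(n^{1/3})$ nonzero coefficients.

In fixed dimension, GLS can be improved by estimating the score of the errors (Bickel (1982)). Newey (1988) did this through moment restrictions, Hodgson, Linton, and Vorkink (2002) treated elliptical multivariate errors, and Feng et al. (2024) found the best convex loss for a scalar outcome. Two obstacles arise with many outcomes. The score is an unknown function of $m$ variables. Also, a nonlinear score produces a bias that accumulates over coefficients, as it does for M-estimators of growing dimension (Mammen (1989)).

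We overcome both obstacles for strongly log-concave errors with a sparse conditional independence graph. For graphs of small degree, Theorem 1 replaces the GLS covariance in the oracle property by the inverse Fisher information, and needs no bound on the total number of nonzero coefficients. Theorems 2 and 3 determine how fast the degree may grow if each coefficient is to remain efficient. To our knowledge, adaptation to an unknown joint error density has not been established before with more outcomes than subjects.

Section 2 gives the model and Section 3 the estimators. Sections 4 and 5 treat graphs of small and large degree, and Section 6 discusses limitations. All proofs are in the supplementary material that follows the references.

## 2. The Model

For subjects $i=1,\dots,n$, let
$$y_i=\alpha+X_i\beta+\epsilon_i,\qquad X_i=I_m\otimes x_i^T.\tag{2.1}$$
The covariates $x_i\in\mathbb R^{p_0}$ are nonrandom and centered, $p=mp_0$, and the intercept $\alpha\in\mathbb R^m$ is a nuisance parameter. Let $X$ be the $n\times p_0$ covariate matrix and $Y_j$ the $n$ observations of outcome $j$.

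Write $A$ for the support of $\beta$ and $A_j$ for the covariates that affect outcome $j$. Put $s=|A|\ge1$ and $s_0=\max_j|A_j|$. Let $P_j$ be the hat matrix for the intercept and the covariates in $A_j$, and set
$$h=\max_{i,j}(P_j)_{ii},\qquad \ell=\log(pn),\qquad \nu=\frac1{h\ell}.$$
The number $\nu$ acts as an effective sample size. All quantities may vary with $n$.

The errors are independent copies of $\epsilon$, which has mean zero, precision matrix $\Omega$ and unknown density $e^{-V}$. Its score is $\psi=\nabla V$ and its Fisher information is $\mathcal I=E\psi\psi^T$. The oracle GLS covariance and the Cramér–Rao bound for known $A$, $\alpha$ and $V$ are, respectively,
$$\Upsilon=\Big(\sum_iX_{i,A}^T\Omega X_{i,A}\Big)^{-1},\qquad \Upsilon_*=\Big(\sum_iX_{i,A}^T\mathcal IX_{i,A}\Big)^{-1}.$$
An efficient estimator should be close to the unobservable vector
$$\beta^\dagger=\beta_A+\Upsilon_*\sum_iX_{i,A}^T\psi(\epsilon_i),$$
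whose covariance is $\Upsilon_*$.

Under the conditions of Section 4, integration by parts gives
$$E\{\psi_j(\epsilon)g(\epsilon)\}=E\,\partial_jg(\epsilon)\tag{2.2}$$
for polynomial or smooth Lipschitz $g$. Hence $\mathcal I-\Omega=\operatorname{Cov}(\psi-\Omega\epsilon)$. It follows that $\Upsilon_*\preceq\Upsilon$, and that $\mathcal I=\Omega$ only for normal errors.

## 3. Estimation Procedures for Variable Selection

The procedures use the constant $R$ and the degree bound $d$ of Section 4.

### 3.1. Selection under working independence

**Stage 1.** Put $\lambda=4R\sqrt{\ell/n}$. For each outcome $j$, start from $S=\emptyset$ and repeat the following step $\lceil\log n\rceil$ times. Minimize
$$\frac1{2n}\|Y_j-Xv\|^2+\lambda\sum_{l\notin S}|v_l|,$$
and replace $S$ by $\{l:|v_l|>4R\lambda\}$. This is the multi-stage relaxation of Zhang (2013).

The final sets form $\hat A$, and coefficients outside $\hat A$ are estimated by zero. Everything below is computed with $\hat A$ in place of $A$. If a later step is undefined, we return least squares on $\hat A$.

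### 3.2. Estimation of the score

Set
$$D=\big\lfloor\{\log\nu/\log(2d)\}^{1/4}\big\rfloor,\qquad\gamma=(D+2)^{-2}.$$
Assign the subjects independently to folds $G_1,\dots,G_{D+2}$, each with probability $\gamma$, and otherwise to $G_0$. For $1\le t\le D+1$, fit the selected model with intercepts by least squares on $G_t$. Let $r_i^{(t)}$ be the residual vector of subject $i$ under this fit.

Divide $G_{D+2}$ into $\lceil32D\ell\rceil$ equal blocks, discarding any remainder. For a monomial $\phi$ of degree at most $2D$, let $\hat E\phi$ be the median of the block averages of $\phi(r_i^{(D+1)})$. Extend $\hat E$ linearly to polynomials.

For a set $S$ of outcomes, let $\phi_S$ list the monomials of degree at most $D$ in the variables of $S$. Define the vector field $\hat\psi^S$ by
$$\hat\psi^S_j=(\hat E\,\partial_j\phi_S)^T(\hat E\,\phi_S\phi_S^T)^{-1}\phi_S,\qquad j=1,\dots,m.\tag{3.1}$$
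This is score matching (Hyvärinen (2005)) over polynomials. The component $\hat\psi_j^S$ vanishes for $j\notin S$.

### 3.3. Two-stage estimation

Orthonormalize the selected covariates separately for each outcome. Then $X_{i,A}\beta_A=U_ib$, with $\sum_iU_i^TU_i=I_s$ and $\sum_iU_i=0$. Each contrast $a^T\beta_A$ equals $c^Tb$ for a vector $c$ involving the same outcomes.

For $i\in G_0$, let $W_i$ be $U_i$ minus its average over $G_0$. Put $W_i=0$ otherwise, and define
$$H(M)=\sum_iW_i^TMW_i.$$
Let $\bar b$ be the average of the estimates of $b$ from $G_1,\dots,G_D$.

A polynomial field $F:\mathbb R^m\to\mathbb R^m$ of degree at most $D$ has a unique *polar form* $F^\sharp$ (Ramshaw (1989)). This is the symmetric function of $D$ vectors that is affine in each and satisfies $F^\sharp(r,\dots,r)=F(r)$. With $(\nabla F)_{jl}=\partial_lF_j$, our estimate of $c^Tb$ is
$$T=c^T\bar b+\sum_i(W_iw)^TF^\sharp\big(r_i^{(1)},\dots,r_i^{(D)}\big),\qquad H(\hat E\nabla F)^Tw=c.\tag{3.2}$$

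An ordinary one-step estimator would insert one residual in all $D$ positions. Using $D$ independent unbiased fits removes the bias of every order. Independent pilots are used in a similar way to estimate smooth functionals; see Koltchinskii and Li (2023).

**Stage 2, global version.** Put $\hat I_j(S)=\hat E\,\partial_j\hat\psi_j^S$. Among undirected graphs whose closed neighborhoods $\hat N_j$ have at most $d$ vertices, choose one that minimizes
$$\max_j\Big\{\max_{|S|\le d}\hat I_j(S)-\hat I_j(\hat N_j)\Big\}.\tag{3.3}$$
Use $F_j=\hat\psi_j^{\hat N_j}$ in (3.2). The result is linear in $c$, so it defines a vector estimator $\hat\beta$.

**Stage 2, local version.** For a single coefficient of outcome $j$, consider all $S\ni j$ with $|S|\le d^D$. Use $F=\hat\psi^S$, with $w$ supported on the outcomes in $S$, and choose $S$ to minimize $c^Tw$. Doing this for each selected coefficient defines $\check\beta$.

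## 4. Asymptotic Results When the Degree Is Small

Fix $R\ge2$. We use the following conditions.

(C1) $V$ is smooth and $R^{-1}I\preceq\nabla^2V\preceq RI$ everywhere.

(C2) There is an undirected graph on the outcomes, with closed neighborhoods $N_j$ of size at most $d$, such that $\psi_j$ depends only on the coordinates in $N_j$.

(C3) Each column of $X$ has squared norm at most $Rn$. Also, $\|Xv\|^2\ge n\|v\|^2/R$ whenever $\|v\|_1\le4\sqrt{s_0}\|v\|$.

(C4) $\nu\to\infty$.

(C5) Every nonzero coefficient has absolute value at least $36R^2\sqrt{\ell/n}$.

For normal errors, (C1) bounds the eigenvalues of $\Omega$ and (C2) bounds the number of nonzero entries in its rows. In general these conditions require no symmetry, parametric form or minimal edge strength. Condition (C3) is a restricted eigenvalue condition. For bounded covariates it gives $h=O(s_0/n)$, so (C4) holds when $s_0\log(pn)=o(n)$. Only the sparsity of each outcome is restricted.

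**Theorem 1.** *Suppose (C1)–(C5) hold and $d=O\{(\log\nu)^{1/20}\}$, as is the case for bounded $d$.*

(a) (*Consistency*) $\|\hat\beta-\beta\|=O_P(\sqrt{s/n})$.

(b) (*Sparsistency*) *The support of $\hat\beta$ equals $A$ with probability tending to one.*

(c) (*Asymptotic normality and efficiency*) *There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that*
$$\sup_{a\ne0}\frac{E\big[\{a^T(\hat\beta_A-\beta^\dagger)\}^2\,1_{\mathcal E_n}\big]}{a^T\Upsilon_*a}\to0.\tag{4.1}$$
*If $q$ is fixed and $B$ is a sequence of $q\times s$ matrices with $BB^T\to G$, then*
$$B\Upsilon_*^{-1/2}(\hat\beta_A-\beta_A)\xrightarrow{D}N(0,G).$$

The gain over GLS can be large. Take independent, centered two-piece normal errors with scales $R^{1/2}$ and $R^{-1/2}$. Then
$$\Upsilon=\{1+(1-2/\pi)(R-1)^2/R\}\,\Upsilon_*.$$
Smoothing $V$ near the mode gives densities that satisfy (C1), with a variance ratio arbitrarily close to this one.

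## 5. Asymptotic Results When the Degree Is Large

Each component of the score is an unknown function of $d$ variables, so one might expect to need a sample size exponential in $d$. The next lemma shows that polynomials of moderate degree suffice in every dimension.

**Lemma 1.** *Let $\xi$ have density $e^{-V}$ on a Euclidean space, where $V(x)-\|x\|^2/(2R)$ is convex. For every 1-Lipschitz function $Q$ and every integer $D\ge1$, some polynomial $P$ of degree at most $D$ satisfies*
$$E\{Q(\xi)-P(\xi)\}^2\le4R/\sqrt D.$$

The proof builds on the heat flow identities of Klartag and Putterman (2023). Bizeul and Klartag (2025) study the role of such approximation bounds in learning Lipschitz functions.

**Theorem 2.** *Suppose (C1)–(C5) hold and $\log d=o(\log\nu)$. Then $\check\beta$ satisfies parts (a) and (b) of Theorem 1, and*
$$\|\check\beta_A-\beta^\dagger\|^2=o_P(\operatorname{tr}\Upsilon_*).$$
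*For every sequence $a\ne0$ with $\|a\|_1=O(\|a\|)$,*
$$(a^T\Upsilon_*a)^{-1/2}a^T(\check\beta_A-\beta_A)\xrightarrow{D}N(0,1).$$

The last statement covers every combination of a bounded number of coefficients. The converse holds even when the true model is known and has a single slope.

**Theorem 3.** *Fix $c>0$ and suppose $m\ge d\ge n^c$. Let the first column of $X$ have squared norm $n$. Let its coefficient $\theta$ for the first outcome be the only nonzero slope, so that $\Upsilon_*=(n\mathcal I_{11})^{-1}$. There is $\delta_c>0$ such that, for all estimators $\hat\theta$ and all numbers $\theta_n>0$,*
$$\limsup_{n\to\infty}\ \inf_{V,\ \theta\ge\theta_n}P\big(|\hat\theta-\theta|\le\Upsilon_*^{1/2}\big)\le P\{|N(0,1)|\le1\}-\delta_c,$$
*where the infimum is over mean zero densities satisfying (C1) and (C2).*

Suppose $\nu$ is at least a fixed positive power of $n$. Theorem 2 applies along every admissible sequence of parameters, and Theorem 3 applies along subsequences. Thus $\log d=o(\log n)$ is the exact condition for estimating each coefficient efficiently, uniformly over this class.

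## 6. Discussion

Our conclusion is stronger than that of Sofer, Dicker, and Lin (2014), and it allows much larger dimensions, but the two sets of assumptions are not nested. Condition (C1) includes the normal errors they use for $p>n$, and is stronger than the moment conditions they use for $p<n$. They also allow dense graphs when $m^2/n\to0$. Theorem 3 shows that the Fisher bound cannot be attained uniformly in that generality.

The searches in Stage 2 are combinatorial and $D$ grows slowly. The results therefore describe what is statistically attainable, and we make no claim about polynomial running time or performance in small samples. We have not optimized the exponent $1/20$. Whether all contrasts can be estimated efficiently throughout the range $d=n^{o(1)}$ remains open.

# Supplementary Material

## S1. Conventions

Constants $C$ depend only on $R$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm of a tensor.

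We use standard facts about a density $e^{-V}$ for which $V-\|x\|^2/(2R)$ is convex (Brascamp and Lieb (1976); Bakry, Gentil, and Ledoux (2014)).

- Its marginals have the same convexity property.
- It satisfies the Poincaré inequality $\operatorname{Var}g\le R\,E\|\nabla g\|^2$.
- Centered 1-Lipschitz functions are sub-Gaussian with variance proxy $R$.

For smooth $V$ and $\mathcal L=-\Delta+\nabla V\cdot\nabla$, integration by parts gives
$$E(u\mathcal Lu)=E\|\nabla u\|^2,\qquad E(\mathcal Lu)^2=E\|\nabla^2u\|_F^2+E(\nabla u^T\nabla^2V\nabla u).\tag{S.1}$$

By (2.2), $\mathcal I=E\nabla^2V$. Its eigenvalues lie in $[1/R,R]$, and $\mathcal I_{jl}=0$ for $l\notin N_j$.

Let $\psi^S$ be the componentwise $L^2$ projection of $\psi$ on the span of $\phi_S$. By (2.2), it is given by (3.1) with $E$ in place of $\hat E$. Moreover,
$$\mathcal I^S:=E\psi^S(\psi^S)^T=E\psi^S\psi^T=E\nabla\psi^S\preceq\mathcal I,$$
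and $\mathcal I^S$ vanishes outside $S\times S$. For $v$ supported on $S$,
$$\|v\|^2=E(v^T\psi^S)(v^T\epsilon)\le(v^T\mathcal I^Sv)^{1/2}R^{1/2}\|v\|.$$
Thus $\mathcal I^S\succeq I/R$ on $\mathbb R^S$.

The function $v^T\psi$ is $R\|v\|$-Lipschitz. If it depends only on the coordinates in $S$, Lemma 1 applied to $\epsilon_S$ gives
$$v^T(\mathcal I-\mathcal I^S)v=E\{v^T(\psi-\psi^S)\}^2\le\eta^2\|v\|^2,\qquad\eta^2=4R^3/\sqrt D.\tag{S.2}$$

In Theorems 1 and 2 we have $D\to\infty$ and $D^3\log(2d)\le(\log\nu)/D$. Every factor bounded by $(2d)^{CD^3}$ is therefore $\nu^{o(1)}$. Lemmas 2–6, used below, are stated and proved in Section S3.

## S2. Main Results

### S2.1. Proof of Theorem 1

*Step 1: reductions shared with Theorem 2.* By Lemma 2, it suffices to study the estimator computed from the true $A$. Let $\mathcal E_n$ be the intersection of $\{\hat A=A\}$ with the events of Lemmas 3 and 4. The last two events depend only on the fold labels and the data in $G_{D+1}\cup G_{D+2}$. We work on those two events and drop the indicator of $\{\hat A=A\}$ from upper bounds.

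Normalize $\|c\|=1$, so that $a^T\Upsilon_*a\in[1/R,R]$. All bounds below are uniform in $c$. We have
$$a^T(\beta^\dagger-\beta_A)=\sum_i(U_iw^\dagger)^T\psi(\epsilon_i),\qquad w^\dagger=\Big(\sum_iU_i^T\mathcal IU_i\Big)^{-1}c.\tag{S.3}$$
Put
$$L(w,F)=\sum_i(W_iw)^TF(\epsilon_i),\qquad w^*=H(\mathcal I)^{-1}c.$$
For fixed $w$ and $F$, the variable $L(w,F)$ has mean zero because $\sum_iW_i=0$.

Lemma 3 shows that $I/2\preceq\sum_iW_i^TW_i\preceq I$ for large $n$, and that $\|w^*-w^\dagger\|=O(D^{-1/2})$. In particular $\|H(M)\|\le\|M\|$ for every $M$. Given the fold labels, (S.3) differs from $L(w^*,\psi)$ by $O(D^{-1/2})$ in $L^2$.

Now condition also on the data in $G_{D+1}\cup G_{D+2}$, which fixes $F$ and $w$. In either version of Stage 2, each component of $F$ involves at most $d^D$ variables. Each variable also occurs in at most $d^D$ components. Lemma 4 therefore gives
$$\|\hat E\nabla F-E\nabla F\|\le\nu^{-1/2+o(1)},\qquad \max_{1\le t\le D}E\|\nabla^t(v^TF)\|_F^2\le\nu^{o(1)}\|v\|^2.$$
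Since $h\le1/\nu$, Lemma 5 yields
$$E\{T-c^Tb-L(w,F)\}^2\le\nu^{-1+o(1)}\|w\|^2.$$
To prove the bound (4.1) for the contrast $c$, it remains to show
$$\|w\|=O(1),\qquad E\{L(w,F)-L(w^*,\psi)\}^2=o(1).\tag{S.4}$$

*Step 2: the global field.* Put $\omega=\max_{j,|S|\le d}|\hat I_j(S)-\mathcal I^S_{jj}|$. By Lemma 4, $\omega=o(\eta^2)$.

We have $\mathcal I_{jj}^S\le\mathcal I_{jj}$ for every $S$, and $\mathcal I_{jj}^{N_j}\ge\mathcal I_{jj}-\eta^2$ by (S.2). The true graph therefore makes (3.3) at most $\eta^2+2\omega$. It follows that
$$\mathcal I_{jj}-\mathcal I_{jj}^{\hat N_j}\le2\eta^2+4\omega.$$
By Lemma 4 again, $g_j=F_j-\psi_j$ satisfies $\max_jEg_j^2\le3\eta^2$ for large $n$.

The function $g_j$ depends only on the coordinates in $N_j\cup\hat N_j$. These sets have size at most $2d$. Since both graphs are undirected, each coordinate belongs to at most $2d$ of them. Lemma 6 gives
$$\operatorname{Var}\Big(\sum_jv_jg_j\Big)\le R^2\sum_lE\Big(\sum_{j:\,l\in N_j\cup\hat N_j}v_jg_j\Big)^2\le12R^2d^2\eta^2\|v\|^2.$$
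The assumption on $d$ implies $d^2\eta^2\to0$.

By (2.2), $E\nabla F-\mathcal I=\operatorname{Cov}(F-\psi,\psi)$, whose norm is $O(d\eta)$. Hence $H(\hat E\nabla F)$ is invertible and $\|w-w^*\|=o(1)$. The expectation in (S.4) is at most
$$Cd^2\eta^2\|w\|^2+2R\|w-w^*\|^2=o(1).$$
This proves (4.1).

*Step 3: conclusions.* In (S.3), $\max_i\|U_iw^\dagger\|^2\le R^2h\to0$. The $i$th summand is sub-Gaussian with proxy $R^3\|U_iw^\dagger\|^2$, so Lyapunov's condition holds. The Cramér–Wold device completes the proof of (c).

Conditions (C1) and (C3) give $\|\Upsilon_*\|\le R^2/n$. Summing (4.1) over coordinates proves (a).

Under the conditioning of Step 1, each estimated coefficient in $A$ is a polynomial in the remaining errors. By Lemma 5, its mean is the true coefficient, which is nonzero. The errors have a density, so this polynomial is nonzero almost surely. This proves (b). ∎

### S2.2. Proof of Lemma 1

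Center $Q$, and consider its residual after $L^2$ projection on the polynomials of degree at most $D$. We may assume the residual is nonzero. Let $g$ be the residual scaled so that $Eg^2=1$. The distance to be bounded is $E(Qg)$.

For $\tau>0$, let $Y=\xi+\sqrt\tau Z$, where $Z$ is an independent standard normal vector. Write $e^{-V_\tau}$ for the density of $Y$, and put
$$u(y)=E\{g(\xi)\mid Y=y\},\qquad N(\tau)=Eu(Y)^2,\qquad J(\tau)=E\|\nabla u(Y)\|^2.$$
Gaussian convolution is injective, so $0<N(\tau)\le1$.

The conditional law of $\xi$ given $Y$ satisfies the Poincaré inequality with constant $(R^{-1}+\tau^{-1})^{-1}$. Hence
$$\nabla^2V_\tau=\tau^{-1}I-\tau^{-2}\operatorname{Cov}(\xi\mid Y)\succeq(R+\tau)^{-1}I.\tag{S.5}$$
This conditional law is sub-Gaussian, and its mean is Lipschitz in $y$. The function $g$ has polynomial growth. It follows that $u$, $\nabla V_\tau$ and their derivatives grow polynomially in $y$, locally uniformly in $\tau$. The Gaussian tails of $Y$ then justify the differentiations and integrations by parts below.

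*Decay for large $\tau$.* Let $G$ be bounded, and put $k(x)=EG(x+\sqrt\tau Z)$. Bessel's inequality for Hermite polynomials gives
$$\frac{\tau^t}{t!}\|\nabla^tk(x)\|_F^2\le EG(x+\sqrt\tau Z)^2.$$
Choose a polynomial $P$ of degree at most $D$ with $E\nabla^t(k-P)(\xi)=0$ for $0\le t\le D$; these equations form a triangular system. Applying the Poincaré inequality $D+1$ times,
$$E(k-P)^2\le R^{D+1}E\|\nabla^{D+1}k\|_F^2\le(D+1)!\,(R/\tau)^{D+1}EG(Y)^2.$$
Since $E\{u(Y)G(Y)\}=E\{g(k-P)\}$, duality gives
$$N(\tau)\le(D+1)!\,(R/\tau)^{D+1}.\tag{S.6}$$

*Monotonicity.* Let $\mathcal A=\Delta/2-\nabla V_\tau\cdot\nabla$. Both $e^{-V_\tau}$ and $ue^{-V_\tau}$ solve the heat equation. Consequently
$$\partial_\tau u=\mathcal Au,\qquad \frac d{d\tau}E\vartheta(\tau,Y)=E(\partial_\tau-\mathcal A)\vartheta.$$
Taking $\vartheta=u^2$ and then $\vartheta=\|\nabla u\|^2$ gives
$$N'=-J,\qquad J'=-E\|\nabla^2u\|_F^2-2E(\nabla u^T\nabla^2V_\tau\nabla u).$$
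Apply (S.1) with $V_\tau$, together with (S.5) and the Cauchy–Schwarz inequality. We obtain
$$J'\le-E(\mathcal Lu)^2-\frac J{R+\tau}\le-\frac{J^2}N-\frac J{R+\tau}.$$
Therefore
$$\rho(\tau):=\frac{(R+\tau)J}{N}=-\frac{d\log N}{d\log(R+\tau)}$$
is nonincreasing.

If $\rho(\tau_0)<D+1$ for some $\tau_0$, then $N(\tau)$ is bounded below by a positive multiple of $\tau^{-\rho(\tau_0)}$ for large $\tau$. This contradicts (S.6). Hence $\rho\ge D+1$ everywhere, and
$$N(\tau)\le(1+\tau/R)^{-(D+1)}.$$

*Conclusion.* The conditional and unconditional Poincaré inequalities give
$$E(Qg)=E[\{Q-E(Q\mid Y)\}g]+E\{E(Q\mid Y)u(Y)\}\le\sqrt\tau+\sqrt{RN(\tau)}.$$
Take $\tau=R/\sqrt D$. Bernoulli's inequality gives $N(\tau)\le D^{-1/2}$, so $E(Qg)\le2R^{1/2}D^{-1/4}$. ∎

### S2.3. Proof of Theorem 2

We verify (S.4) uniformly over unit vectors $c$ supported on one outcome $j$.

For $S\ni j$, the restriction of $H(\mathcal I^S)$ to the outcomes in $S$ has eigenvalues in $[1/(2R),R]$. Let $w^S$ be the solution of $H(\mathcal I^S)w^S=c$ that is supported on these outcomes. By Lemma 4, uniformly over the candidate sets, the computed vector $w$ satisfies
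$$\|w-w^S\|=o(1),\qquad E\{L(w,\hat\psi^S)-L(w^S,\psi^S)\}^2=o(1).$$
The covariance of $L(w^S,\psi^S)$ and $L(w^*,\psi)$ is $(w^S)^TH(\mathcal I^S)w^*=c^Tw^*$. Thus
$$E\{L(w^S,\psi^S)-L(w^*,\psi)\}^2=c^Tw^S-c^Tw^*.$$
The chosen set minimizes the right side up to $o(1)$. It suffices to find one candidate for which the right side is $o(1)$.

Let $S$ be the ball of radius $D$ about $j$ in the true graph, so that $|S|\le d^D$. Put
$$w'=R^{-1}\sum_{t=0}^{D-1}\{I-H(\mathcal I)/R\}^tc.$$
Since $\|I-H(\mathcal I)/R\|\le1-1/(2R^2)$, we have $\|w'-w^*\|=o(1)$.

The vector $w'$ involves only outcomes within distance $D-1$ of $j$. Hence (S.2) applies to each $v=W_iw'$. Since $0\preceq\mathcal I-\mathcal I^S\preceq RI$, it gives $\|(\mathcal I-\mathcal I^S)v\|\le R^{1/2}\eta\|v\|$. Therefore $\|H(\mathcal I^S)w'-c\|=o(1)$. It follows that $\|w^S-w'\|=o(1)$, and so $c^Tw^S-c^Tw^*=o(1)$.

Thus (4.1) holds for $\check\beta$, with the supremum taken over coordinate vectors. Summation gives the bound on $\|\check\beta_A-\beta^\dagger\|^2$. Step 3 of Section S2.1 gives (a), (b) and the asymptotic normality of (S.3).

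Finally, Minkowski's inequality gives $a^T(\check\beta_A-\beta^\dagger)=o_P(\|a\|_1/\sqrt n)$, whereas
$$a^T\Upsilon_*a\ge\frac{\|a\|^4}{a^T\Upsilon_*^{-1}a}\ge\frac{\|a\|^4}{R^2n\|a\|_1^2}.$$
This proves the last claim. ∎

### S2.4. Proof of Theorem 3

We hide part of the score in a random polynomial. Random polynomials also underlie the entropy bounds of Bizeul and Klartag (2025). Write $E_0$ for expectation under the standard normal density $\varphi_m$.

*The densities.* Fix an odd integer $t>3/c$. Then $K=\binom{d-1}t\ge n^3$ for large $n$. For $\zeta\in\mathbb R^K$ and $z=(\epsilon_2,\dots,\epsilon_d)$, put
$$P_\zeta(z)=\sum_{|S|=t}\zeta_S\prod_{j\in S}z_j,\qquad\Phi_\zeta=(P_\zeta,\nabla P_\zeta,\dots,\nabla^tP_\zeta).$$
Then
$$\|\Phi_\zeta\|^2\ge t!\,\|\zeta\|^2,\qquad E_0\|\Phi_\zeta\|^2=\sum_{k=0}^t\frac{t!}{(t-k)!}\|\zeta\|^2\le e\,t!\,\|\zeta\|^2.\tag{S.7}$$

For unit $\zeta$, define $g_\zeta=P_\zeta/\|\Phi_\zeta\|$. This function is odd in $z$, odd in $\zeta$ and bounded by one. The first and second derivatives of $\Phi_\zeta$ in any unit direction have norm at most $\|\Phi_\zeta\|$. By the chain rule, $\|\nabla g_\zeta\|$ and $\|\nabla^2g_\zeta\|$ are bounded by an absolute constant.

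For a sufficiently small absolute constant $\rho\in(0,1/2]$, put
$$f_\zeta(\epsilon)=\varphi_m(\epsilon)\{1+\rho\sin(\epsilon_1)g_\zeta(z)\}.$$
This is a density with mean zero. It satisfies (C1) with $R=2$, and (C2) with a clique on the first $d$ outcomes.

*Their information.* Gaussian hypercontractivity gives $E_0P_\zeta^4\le9^t$. Since $E_0P_\zeta^2=1$, Hölder's inequality gives $E_0|P_\zeta|\ge3^{-t}$. By the Cauchy–Schwarz inequality and (S.7), $E_0g_\zeta^2\ge9^{-t}/(e\,t!)$. Direct calculation then yields
$$\mathcal I_{11}=1+\rho^2E_0\frac{\cos^2(\epsilon_1)g_\zeta^2}{1+\rho\sin(\epsilon_1)g_\zeta}\ge1+\tau,\qquad\tau=\frac{\rho^29^{-t}}{4e\,t!}.$$

*Their mixture.* Let $\zeta$ and $\zeta'$ be independent and uniform on the unit sphere. Put $\rho_1=\rho^2E_0\sin^2(\epsilon_1)$. The chi-square divergence of $E_\zeta f_\zeta^{\otimes n}$ from $\varphi_m^{\otimes n}$ satisfies
$$1+\chi^2=E_{\zeta,\zeta'}\{1+\rho_1E_0(g_\zeta g_{\zeta'})\}^n\le E_{\zeta,\zeta'}\exp\{n\rho_1E_0(g_\zeta g_{\zeta'})\}.$$
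By (S.7), $|g_\zeta-g_{\zeta''}|\le2\|\Phi_{\zeta-\zeta''}\|/\sqrt{t!}$ for unit vectors $\zeta,\zeta''$. Thus $\zeta\mapsto E_0(g_\zeta g_{\zeta'})$ is $2\sqrt e$-Lipschitz, and it has mean zero by oddness. A centered 1-Lipschitz function on this sphere is sub-Gaussian with proxy $C/K$. Hence
$$\chi^2\le\exp(Cn^2/K)-1\to0.$$
Adding the regression mean preserves total variation distance. The mixture and normal models are therefore at distance $o(1)$, uniformly in $\theta$.

In the normal model the data reduce to one $N(\theta,1/n)$ variable. Averaging over uniform priors on increasingly long subintervals of $[\theta_n,\infty)$ shows that every estimator satisfies
$$\inf_{\theta\ge\theta_n}P(\sqrt n|\hat\theta-\theta|\le x)\le P\{|N(0,1)|\le x\}.$$
The same bound holds up to $o(1)$ under the mixture, and hence for the infimum over $(\theta,\zeta)$. Take $x=(1+\tau)^{-1/2}$. Since $\Upsilon_*^{1/2}\le x/\sqrt n$ for every $f_\zeta$, and $x<1$ depends only on $c$, the theorem follows. ∎

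## S3. Secondary Lemmas

Assume (C1)–(C5) and $\log d=o(\log\nu)$. Lemmas 3–5 concern the procedure computed from the true $A$.

**Lemma 2.** $P(\hat A=A)\to1$.

*Proof.* The argument follows Zhang (2013). Let $v^o$ be least squares on $A_j$, and put $g=X^T(Y_j-Xv^o)/n$, so that $g_{A_j}=0$. Every coordinate of $g$ and of $v^o-\beta_j$ is sub-Gaussian with proxy $R^2/n$. With probability at least $1-4pe^{-2\ell}$, all these coordinates, for all $j$, are at most $\lambda/2$ in absolute value. On this event, $|v^o_l|>8R\lambda$ for $l\in A_j$.

Suppose the current set $S$ has $k=|S\triangle A_j|\le s_0$, as it does initially. Let $v^o+\delta$ be the next minimizer. Comparing its objective value with that of $v^o$ gives
$$\frac{\|X\delta\|^2}{2n}+\frac\lambda2\|\delta_{(S\cup A_j)^c}\|_1\le\lambda\|\delta_{S\triangle A_j}\|_1.$$
Thus $\|\delta\|_1\le4\sqrt{s_0}\|\delta\|$, and (C3) gives $\|\delta\|\le2R\lambda\sqrt k$.

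Every coordinate misclassified by the next set has $|\delta_l|>4R\lambda$. There are at most $k/4$ such coordinates. Since $s_0\le n$, none remain after $\lceil\log n\rceil$ steps. ∎

**Lemma 3.** *Put $\kappa=2R/\gamma$ and $\delta_i^{(t)}=\epsilon_i-r_i^{(t)}$. Let $U$ and $W$ stack the matrices $U_i$ and $W_i$. With probability tending to one, the fold labels have the following properties.*

(i) *$\gamma n/2\le|G_t|\le2\gamma n$ for $t\ge1$, $\|W\|\le1$, and $\|W-U\|\le CD^{-1/2}$.*

(ii) *Given the labels, each pilot estimate of $b$ is unbiased, with covariance at most $\kappa I$. The vector $\delta^{(t)}$, ordered by outcome, has mean zero and covariance at most $\kappa\operatorname{diag}(P_1,\dots,P_m)$. Its entries are sub-Gaussian with proxy $\kappa h$.*

*Proof.* Let $z_{ij}^T$ be row $i$ of an orthonormal basis for the range of $P_j$ that includes the constant vector. Then $\|z_{ij}\|^2\le h$.

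We use the matrix Chernoff inequality (Tropp (2012)). A sum of independent positive semidefinite $k\times k$ matrices of norm at most $h$, with mean $\gamma I$, has its eigenvalues in $[\gamma/2,2\gamma]$ except with probability at most $2ke^{-\gamma/(8h)}$. Here $\gamma/h=\gamma\nu\ell$ and $\gamma\nu\to\infty$. A union bound therefore gives, for all $j$ and all $t\ge1$,
$$(\gamma/2)I\preceq\sum_{i\in G_t}z_{ij}z_{ij}^T\preceq2\gamma I.$$
The constant coordinate gives the fold sizes. The least squares formula, with $\operatorname{Cov}(\epsilon)\preceq RI$ and the sub-Gaussian bound, gives (ii).

Deleting the subjects outside $G_0$ changes $U$ by at most $\{2/(D+2)\}^{1/2}$ in norm. Since $\sum_iU_i=0$, centering changes it by a further
$$|G_0|^{-1/2}\Big\|\sum_{i\notin G_0}U_i\Big\|\le\{(n-|G_0|)/|G_0|\}^{1/2}\le CD^{-1/2}.$$
Both operations are orthogonal projections, so $\|W\|\le1$. ∎

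**Lemma 4.** *With probability tending to one, the following bounds hold uniformly over $j$ and $|S|\le d^D$. The coefficients of $\psi_j^S$ and $\hat\psi_j^S$ are at most $\nu^{o(1)}$ in absolute value. The $L^2$ norm of $\hat\psi_j^S-\psi_j^S$, and the absolute entries of $\hat E\nabla\hat\psi^S-\mathcal I^S$ and $E\nabla\hat\psi^S-\mathcal I^S$, are at most $\nu^{-1/2+o(1)}$.*

*Proof.* By Lemma 3, $\|\delta^{(D+1)}\|_\infty\le2\sqrt{\kappa h\ell}=\nu^{-1/2+o(1)}$ with probability tending to one. Condition on such a pilot.

Recall that $E|\epsilon_j|^t\le(Ct)^{t/2}$. For a monomial $\phi$ of degree at most $2D$, the variables $\phi(r_i^{(D+1)})$, $i\in G_{D+2}$, are independent. Their variances are at most $(CD)^{2D}$, and their means lie within $\nu^{-1/2+o(1)}$ of $E\phi$.

Each block has size at least $\nu^{1-o(1)}$, because $n/\ell\ge\nu$. By Chebyshev's inequality, each block average is within $\nu^{-1/2+o(1)}$ of $E\phi$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-4D\ell}$. There are at most $(m+1)^{2D}\le e^{2D\ell}$ monomials. Hence, with probability tending to one,
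$$\max_\phi|\hat E\phi-E\phi|\le\nu^{-1/2+o(1)}.\tag{S.8}$$

We next bound the inverse of $E\phi_S\phi_S^T$. By (C1), the conditional density of one coordinate given the others, at distance $x$ from its mode, lies between
$$(2\pi R)^{-1/2}e^{-Rx^2/2}\quad\text{and}\quad(R/2\pi)^{1/2}e^{-x^2/(2R)}.$$
Expansion in Legendre polynomials shows that the coefficients of a univariate polynomial of degree at most $D$ are bounded by $C^D$ times its $L^2[-1,1]$ norm. Applying these facts conditionally gives
$$\|\partial_jP\|_{L^2}\le(CD)^{CD}\|P\|_{L^2}$$
for every polynomial $P$ of degree at most $D$. By iteration, every partial derivative of $P$ has norm at most $e^{CD^3}\|P\|_{L^2}$.

For multi-indices $\mu$, Taylor's formula reads
$$\partial^\mu P(0)=\sum_{\mu'}\partial^{\mu+\mu'}P(\epsilon)\frac{(-\epsilon)^{\mu'}}{\mu'!}.$$
If $P$ involves only the variables in $S$, the sum has at most $(d^D+1)^D=\nu^{o(1)}$ terms. Take expectations and apply the Cauchy–Schwarz inequality. Every coefficient of $P$ is then at most $\nu^{o(1)}\|P\|_{L^2}$, so
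$$\|(E\phi_S\phi_S^T)^{-1}\|\le\nu^{o(1)}.$$
The dimensions and population moments in (3.1) are also at most $\nu^{o(1)}$. The claims follow from (S.8) and the identity $\hat\Gamma^{-1}-\Gamma^{-1}=\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\Gamma^{-1}$. ∎

**Lemma 5.** *Condition on fold labels satisfying Lemma 3. Fix $w$ and a polynomial field $F$ of degree at most $D$, and put $M=E\nabla F$. Suppose $\kappa h\le1/2$ and*
$$E\|\nabla^t(v^TF)\|_F^2\le K\|v\|^2\qquad(v\in\mathbb R^m,\ 1\le t\le D).$$
*Then the statistic $T$ in (3.2) has mean $c^Tb$, and*
$$E\{T-c^Tb-L(w,F)\}^2\le C\kappa\|c-H(M)^Tw\|^2+CK\kappa^2h\|w\|^2.$$

*Proof.* Taylor's formula and uniqueness of the polar form give
$$F^\sharp(\epsilon-\delta^{(1)},\dots,\epsilon-\delta^{(D)})=\sum_{\mathcal T\subset\{1,\dots,D\}}(-1)^{|\mathcal T|}\frac{(D-|\mathcal T|)!}{D!}\nabla^{|\mathcal T|}F(\epsilon)[\delta^{(k)}:k\in\mathcal T].$$
The empty set contributes $L(w,F)$, which has mean zero. The vectors $\delta^{(k)}$ are independent, centered and independent of the errors in $G_0$. The other terms therefore have mean zero and are mutually uncorrelated. Since $\bar b$ is unbiased, so is $T$.

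Put $v_i=W_iw$, so that $\sum_i\|v_i\|^2\le\|w\|^2$. Let $\bar\delta_i$ be the average of $\delta_i^{(1)},\dots,\delta_i^{(D)}$. Because $\sum_iW_i=0$, the terms with $|\mathcal T|=1$ and the term $c^T(\bar b-b)$ add up to
$$\{c-H(M)^Tw\}^T(\bar b-b)-\sum_iv_i^T\{\nabla F(\epsilon_i)-M\}\bar\delta_i.$$
The first part has variance at most $\kappa\|c-H(M)^Tw\|^2$. Given the pilots, the summands in the second part are independent and centered. Since $\operatorname{Cov}(\bar\delta_i)\preceq\kappa hI$, that part has variance at most $K\kappa h\|w\|^2$.

Now fix $\mathcal T$ of size $t\ge2$. For $\mathbf j=(j_1,\dots,j_t)$, let $g_{\mathbf j}\in\mathbb R^n$ have entries $\partial_{j_1}\cdots\partial_{j_t}(v_i^TF)(\epsilon_i)$. The covariance of a tensor product of independent centered vectors is the tensor product of their covariances. By Lemma 3, given the errors in $G_0$,
$$E\Big(\sum_i\nabla^t(v_i^TF)(\epsilon_i)[\delta_i^{(k)}:k\in\mathcal T]\Big)^2\le\kappa^t\sum_{\mathbf j}g_{\mathbf j}^T(P_{j_1}\circ\cdots\circ P_{j_t})g_{\mathbf j},$$
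where $\circ$ denotes the entrywise product.

For positive semidefinite matrices, Schur's inequality states that $\|P\circ P'\|\le\max_iP_{ii}\|P'\|$. The matrix in the last display therefore has norm at most $h^{t-1}$. The expectation of the right side is at most $K\kappa^th^{t-1}\|w\|^2$.

Finally, $\binom Dt\{(D-t)!/D!\}^2\le1$. The terms with $t\ge2$ thus have total variance at most
$$K\|w\|^2\sum_{t\ge2}\kappa^th^{t-1}\le2K\kappa^2h\|w\|^2.\qquad∎$$

The last lemma is a variance form of an inequality of Ascolani, Lavenant, and Zanella (2024). We include a short proof.

**Lemma 6.** *Every square integrable $g$ satisfies*
$$\operatorname{Var}g\le R^2\sum_jE\operatorname{Var}(g\mid\epsilon_{-j}).$$

*Proof.* For smooth, compactly supported $u$, put $\mathcal L_ju=-\partial_j^2u+\psi_j\partial_ju$. Then $\mathcal L=\sum_j\mathcal L_j$ and $E(\mathcal L_ju\mid\epsilon_{-j})=0$. Apply (S.1), first in each coordinate and then jointly, to obtain
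$$\sum_jE(\mathcal L_ju)^2\le E\|\nabla^2u\|_F^2+R\,E\|\nabla u\|^2\le R^2E(\mathcal Lu)^2.$$
By the Cauchy–Schwarz inequality,
$$E(g\mathcal Lu)=\sum_jE[\{g-E(g\mid\epsilon_{-j})\}\mathcal L_ju]\le R\Big\{\sum_jE\operatorname{Var}(g\mid\epsilon_{-j})\Big\}^{1/2}\|\mathcal Lu\|_{L^2}.$$
For a smooth positive density, the functions $\mathcal Lu$ with $u$ smooth and compactly supported are dense in the mean zero subspace of $L^2$ (Cordero-Erausquin, Fradelizi, and Maurey (2004)). Letting $\mathcal Lu$ tend to $g-Eg$ proves the claim. ∎
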